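# Optimal Stopping for Interval Estimation of Many Proportions with an Unknown Prior

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider $m$ Bernoulli streams that may be sampled in any adaptive order, and we ask for one interval of fixed width per stream. Whatever the $m$ proportions are, at most a fraction $\alpha$ of the intervals may miss, except with a small probability $\gamma$, for example $\gamma=1/m$. We construct a single procedure with this guarantee. If the proportions are drawn from an unknown prior without atoms, it uses asymptotically as many samples per stream as the semi-Bayesian optimum of Yaacoub, Moustakides and Mei for that prior, and no procedure with the guarantee does better. For smooth priors that meet explicit nondegeneracy conditions we also determine the second-order term. With $\gamma=1/m$, the least possible excess over the known-prior optimum is $(K+o(1))\,m^{2/3}\log m$ samples, and the same procedure attains it. The constant $K$ is expressed through the Lagrange multiplier of the known-prior scheme and the jumps of its coverage curve. Every Beta prior meets the conditions for small $\alpha$, apart from countably many widths and levels.

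## I. Introduction

Binomial proportions are often estimated in large numbers. A model checker simulates many properties of a system, an auditor examines many classes of transactions, and a crowdsourcing platform grades many workers. Each proportion is wanted to a prescribed accuracy and each observation has a cost, so it is natural to let the data decide how long each stream is sampled.

For one proportion, sequential intervals of fixed width go back at least to Chow and Robbins [2], and versions with guaranteed coverage were designed in [3], [4]. An exactly optimum scheme was found by Yaacoub, Moustakides and Mei [1]. They assume a prior and minimize the average sample size subject to a constraint on the average coverage. They also show, for a class of priors that includes the Beta family, that the optimum stopping time is bounded. Their scheme requires the prior, and its guarantee holds only if the prior is correct.

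With many proportions, average coverage has a meaning that needs no prior: it is the fraction of the reported intervals that are right. This is the viewpoint of compound decision theory [5] and of empirical Bayes intervals [6]–[8], where the sample sizes are given. Empirical Bayes methods have also been studied for sequential tests [9] and for point estimation from adaptive experiments [10]. To our knowledge, the number of samples needed to guarantee the fraction of correct intervals has not been determined.

One might hope to run the scheme of [1] and learn the prior from its output. Boundedness prevents this. A bounded scheme reveals only finitely many moments of the prior, and these do not determine its coverage, which is a discontinuous function of the proportion. Some streams must therefore be sampled far longer than their own intervals require.

The objective of this work is to find the cost of that verification. We show that the optimum of [1] is attainable to first order for every prior without atoms, with a guarantee that holds for every fixed list of proportions. Our main result gives the second-order term, including its constant, under smoothness and nondegeneracy conditions. The lower bound applies to all adaptive procedures, even those designed with knowledge of the prior. The matching procedure does not use the prior.

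The closest technical work concerns the fraction of a population whose mean exceeds a threshold. Lee and Valiant [11] treat coins that are separated from the threshold by a gap. Giles and Haji-Ali [12] reach accuracy $e$ without a gap at cost $O(e^{-2}\log^2 e)$ by adaptive multilevel sampling. Screening by distance, Poisson sampling and multiscale alternatives appear in Nguyen's study of nested expectations [13], which credits preprints of Dewasurendra for precedents. We use these ideas, together with square-root boundaries [14], [15], Bernstein polynomials as in Bernoulli factories [16], and confidence bounds obtained by betting [17]. In our problem the function to be verified is itself chosen by the procedure. The procedure can smooth it by randomizing the mid-points, and this enters the optimum constant.

Section II formulates the problem and states the results. Section III constructs the procedure, Section IV compares it with simpler alternatives, and Section V concludes. Proofs are in the Appendix.

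## II. Proposed Framework

We have $m$ independent streams, the $i$th consisting of i.i.d. Bernoulli$(\theta_i)$ variables. A *procedure* repeatedly selects a stream to sample, using all past observations and auxiliary randomization. It stops almost surely and reports mid-points $\hat\theta_1,\dots,\hat\theta_m$. Let $T_i$ be the number of samples taken from stream $i$, and let $N=\sum_iT_i$. Given $h\in(0,\frac12)$ and $\alpha,\gamma\in(0,1)$, the procedure is *valid* if

$$\mathsf P\big(\#\{i:|\hat\theta_i-\theta_i|>h\}>\alpha m\ \big|\ \theta_1,\dots,\theta_m\big)\le\gamma\qquad\text{for all }(\theta_1,\dots,\theta_m)\in[0,1]^m.\tag{1}$$

We measure its cost by $\mathsf E_\pi[N]$, the expectation when the $\theta_i$ are i.i.d. with law $\pi$. Mid-points may be restricted to $[h,1-h]$ without loss.

Throughout, $h$ and $\alpha$ are fixed, $m\to\infty$, and $\gamma=\gamma_m$ satisfies

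$$\gamma\le m^{-1/3},\qquad \ell:=\log(1/\gamma)=m^{o(1)}.\qquad\text{We put}\quad \varepsilon=\Big(\frac{\ell\log^2m}{m}\Big)^{1/3}.\tag{2}$$

A procedure can save of the order of $\gamma m$ samples by occasionally not sampling at all. The first condition makes this saving negligible compared with $m\varepsilon$.

### A. The Known-Prior Problem

A *scheme* is a possibly randomized pair $(T,\hat\theta_T)$ for a single stream. The problem solved in [1] is

$$n_\pi(\alpha)=\inf\big\{\mathsf E_\pi[T]:\ \mathsf P_\pi(|\hat\theta_T-\theta|>h)\le\alpha\big\}.\tag{3}$$

Since schemes can be mixed, $n_\pi$ is convex, and hence continuous on $(0,1)$.

Suppose that $\pi$ has a positive density on $(0,1)$, also denoted by $\pi$. Let $S_t$ be the number of successes in $t$ samples. For a *state* $z=(t,s)$, let $\pi_z$ be the posterior density given $S_t=s$, and define

$$F_z(x)=\int_{x-h}^{x+h}\pi_z(\theta)\,d\theta\quad(h\le x\le1-h),\qquad \mathscr C(z)=1-\max_xF_z(x).$$

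A *rule* is a bounded stopping time of the form "first entrance of $(t,S_t)$ into a set of states". Unless stated otherwise, it is used with the best mid-points. It is *$c$-optimum* if it minimizes $c\,\mathsf E_\pi[T]+\mathsf E_\pi[\mathscr C(T,S_T)]$. As in [1], the optimum residual cost, measured in samples, satisfies

$$V(z)=\min\{\mathscr C(z)/c,\ 1+\tilde V(z)\},\tag{4}$$

where $\tilde V(z)$ is the conditional mean of $V$ at the next state. The following lemma collects what we need from this theory. It is essentially contained in [1] and [18].

**Lemma 1.** *Let $\pi$ have a positive density on $(0,1)$. Then $\max_s\mathscr C(t,s)\to0$, and for each $c>0$ all $c$-optimum rules stop by some time $t_{\rm up}$. The function $n_\pi$ is locally piecewise linear where it is positive. If it is positive and differentiable at $\alpha$, with slope $-1/c$, then there are $c$-optimum rules with coverage strictly above and strictly below $1-\alpha$, and a mixture of $c$-optimum rules with coverage $a$ has average sample size*

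$$n_\pi(\alpha)+(a-1+\alpha)/c.\tag{5}$$

We call $(\pi,h,\alpha)$ *regular* if the following four conditions hold.

**R1.** The distribution function of $\pi$ is Hölder continuous, and its density is positive and twice continuously differentiable on $(0,1)$.

**R2.** The function $n_\pi$ is positive and differentiable at $\alpha$. We write $-1/c$ for its slope, $\mathcal R$ for the finite set of $c$-optimum rules, and $Z$ for the set of states at which they can stop.

**R3.** For each $z\in Z$, $F_z$ has a unique maximizer $x_z$, which is of one of two types. For an *inner* state, $h<x_z<1-h$ and $F_z''(x_z)<0$. For an *edge* state, $x_z\in\{h,1-h\}$ and $F_z(x_z)-F_z(x)$ is at least a positive multiple of $|x-x_z|$.

**R4.** No point is both a left and a right end: $x_z-h\ne x_{z'}+h$ for all $z,z'\in Z$.

**Lemma 2.** *Let $\pi$ be any Beta density. For all but countably many $h$ there is $\alpha_0>0$ such that $(\pi,h,\alpha)$ is regular for all but countably many $\alpha<\alpha_0$.*

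For a regular triple, put $\sigma(x)=\sqrt{x(1-x)}$, and let $\omega_z=1$ for inner states and $\omega_z=2$ for edge states. Define

$$J(z)=\omega_z\sum_{x\in\{x_z-h,\,x_z+h\}\cap(0,1)}\sigma(x)\pi_z(x),\qquad J_*=\min\mathsf E_\pi[J(T,S_T)],\tag{6}$$

where the minimum is over mixtures of rules in $\mathcal R$ with coverage exactly $1-\alpha$. Clearly $J_*>0$.

*Remark 1.* Let $w_z(\theta)$ be the probability, given $\theta$, that a scheme stops at $z$. Its coverage curve $\sum_zw_z(\theta)\mathbb 1_{\{|\theta-x_z|\le h\}}$ is a sawtooth with jumps at the ends of the intervals. Since $w_z(x)\pi(x)=\mathsf P_\pi(\text{stop at }z)\,\pi_z(x)$, the quantity $\mathsf E_\pi[J]$ is the total height of the jumps, weighted by $\sigma\pi$, with those of edge states counted twice.

### B. The Unknown-Prior Problem

Section III defines a procedure $\mathcal P_m$ that depends only on $m,h,\alpha,\gamma$. Our first theorem shows that (3) is the first-order cost of the prior-free guarantee (1).

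**Theorem 1.** *Assume (2).*

*i) For every $\pi$, every valid procedure satisfies $\mathsf E_\pi[N]\ge m\,n_\pi(\alpha+\gamma)$.*

*ii) The procedure $\mathcal P_m$ is valid for all sufficiently large $m$, and it satisfies $\mathsf E_\pi[N]/m\to n_\pi(\alpha)$ for every $\pi$ without atoms.*

Let $b=1.3069\ldots$ be the positive zero of the even concave function

$$U(u)=e^{u^2/2}-u\int_0^ue^{v^2/2}\,dv.$$

This number is known from the theory of square-root boundaries [14], [15]. The next theorem is our main result.

**Theorem 2.** *Assume (2), let $(\pi,h,\alpha)$ be regular, and put*

$$K=\frac{3^{1/3}}{2}\Big(\frac{b\,J_*}{c}\Big)^{2/3}.\tag{7}$$

*Then*

$$\inf_{\text{valid procedures}}\mathsf E_\pi[N]=m\,n_\pi(\alpha)+\big(K+o(1)\big)\Big(m^2\log^2m\,\log\frac1\gamma\Big)^{1/3}.\tag{8}$$

*The procedure $\mathcal P_m$ attains the right-hand side for every $\pi$ for which the triple is regular.*

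*Remark 2.* The infimum in (8) is taken separately for each $\pi$. A designer who is told the prior, but must still guarantee (1), therefore gains nothing over $\mathcal P_m$ in the first two terms.

*Remark 3.* The exclusion of atoms in Theorem 1 cannot simply be dropped. If $\pi$ puts equal masses at $\frac12\pm h$, then $n_\pi(\alpha)=0$, but every valid procedure has $\mathsf E_\pi[N]\ge(1-2\alpha-o(1))m$. This is shown at the end of the Appendix.

## III. Construction of the Optimum Solution

The form of (8) has a simple explanation. With $B$ additional samples one can certify the coverage to within a margin of order $\log m\,\sqrt{\ell/B}$. By (5), this margin costs $m/c$ samples per unit. The best balance spends one third of the excess on certification and two thirds on the margin.

### A. Coverage Evaluation

The next two lemmas describe the cost of a jump from both sides. The first limits what one stream can reveal about a transfer of prior mass across the ends of the intervals.

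**Lemma 3.** *Assume R1, let $X\subset(0,1)$ be finite, and let $\eta>0$. There are $t_0$ and $r_0>0$ such that, for every state $z=(t,s)$ with $t>t_0$ and all $0<r_x<r'\le r_0$,*

$$\sum_{x\in X}\sigma(x)\left|\int_{r_x\le|\theta-x|\le r'}\frac{\pi_z(\theta)}{\theta-x}\,d\theta\right|\le(1+\eta)\frac{\sqrt t}{b}.$$

For the opposite direction, define a *probe* to be a triple $(\nu,\tau,Y)$. Here $\nu\ge0$ is a weight, $\tau$ is a bounded randomized stopping time for one stream, and $Y$ is a statistic available at time $\tau$ with $Y^2\le\tau$. The *response* and the *load* of the probe are

$$\mu(\theta)=\nu\,\mathsf E[Y|\theta],\qquad L(\theta)=\nu\,\mathsf E[\tau|\theta].$$

Probes are added by summing their weights and choosing one of them with probability proportional to its weight. Responses and loads then add. A probe is multiplied by a real number $a$ by replacing $(\nu,Y)$ with $(|a|\nu,\operatorname{sign}(a)Y)$.

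Fix a random variable $\xi\in[-1,1]$ with an infinitely differentiable distribution function $H$.

**Lemma 4.** *For each integer $q\ge2$ there is $C_q\ge1$ with the following property. Let $x\in[\frac1q,1-\frac1q]$ and $0<\delta\le r\le1$. Let $w_0,w$ be functions on $[0,1]$ whose derivatives of orders $0$ to $3$ are bounded by $q$, and put*

$$\Gamma(\theta)=w_0(\theta)+w(\theta)H\Big(\frac{\theta-x}{r}\Big).$$

*There is a probe with $\nu\le C_q$, $\tau\le C_q\delta^{-2}$ and $\mu\le\Gamma$ on all of $[0,1]$ such that, for every prior whose density is at most $\bar\pi$ on $[x-\frac1q,x+\frac1q]$,*

$$\int(\Gamma-\mu)\,d\pi\le C_q(1+\bar\pi)\delta,\qquad \int L\,d\pi\le\bar\pi\Big(b\,\sigma(x)|w(x)|+\frac1q\Big)\log\frac1r+C_q(1+\bar\pi).$$

The probe does not depend on the prior, and $\mu\le\Gamma$ holds at every $\theta$. These two facts will give validity without any assumption on the proportions.

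### B. The Procedure

Let $q=q_m\to\infty$ so slowly that $qC_q\le(\log m)^{1/8}$, and put $\delta=\varepsilon(\log m)^{-1/4}$. Call a scheme *short* if it is a mixture of rules bounded by $\log m$, each equipped with arbitrary mid-points that depend on the terminal state. Every step below uses fresh observations.

*Step 1 (pilot).* Select $k=\lceil m^{0.47}\rceil$ streams at random without replacement, and take $n_0=\lceil m^{0.18}\rceil$ samples from each. Let $\tilde\pi$ be the empirical distribution of the $k$ sample means. Let $\hat\pi$ be the average of the $k$ densities $\mathrm{Beta}(S_{n_0}+1,n_0-S_{n_0}+1)$.

Define the *default scheme* to minimize the average sample size under $\tilde\pi$ among short schemes whose coverage under $\tilde\pi$, at half-width $h-m^{-0.08}$, is at least $1-\alpha+1/\log m$. This is a finite linear program. For large $m$, a fixed sample size depending only on $h,\alpha$ is feasible by Hoeffding's inequality.

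*Step 2 (candidates).* Solve (3) for $\hat\pi$ over short schemes, and let $-1/\hat c$ be the left derivative of the value at $\alpha$. Let $\hat{\mathcal R}$ consist of the rules bounded by $\log m$ whose cost under $(\hat\pi,\hat c)$ is within $1/\log m$ of the smallest such cost. Let $\hat Z$ be their stopping states and $\hat x_z$ the best mid-points under $\hat\pi$. If $\hat x_z$ is within $1/\log m$ of $h$ or $1-h$, move it there and treat $z$ as an edge state. Otherwise treat $z$ as inner.

Computing under $\hat\pi$, let $P_0$ minimize the mean of $J$ over mixtures of $\hat{\mathcal R}$ with coverage $1-\alpha-1/\log m$, and call the minimum $\hat J$. Let $P_1$ be a member of $\hat{\mathcal R}$ with the largest coverage. Both schemes report $\hat x_z$ at edge states and the *randomized* mid-point $\hat x_z+\sqrt\delta\,\xi$ at inner states.

If $w_{j,z}(\theta)$ is the probability that $P_j$ stops at $z$, the coverage of $P_j$ at $\theta$ is at least $\Gamma_j(\theta)=\sum_zw_{j,z}(\theta)\chi_z(\theta)$, where

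$$\chi_z(\theta)=\begin{cases}H\big(\frac{\theta-\hat x_z+h}{\sqrt\delta}\big)-H\big(\frac{\theta-\hat x_z-h}{\sqrt\delta}\big),&z\text{ inner},\\[2pt] 1-H\big(\frac{\theta-2h+\delta}{\delta}\big),&\hat x_z=h,\\[2pt] H\big(\frac{\theta-1+2h-\delta}{\delta}\big),&\hat x_z=1-h.\end{cases}$$

Apply Lemma 4 to each occurrence of $H$ and add the results. This gives a probe with weight $\nu_j$, load $L_j$ and response $\mu_j\le\Gamma_j$.

Go directly to Step 4 if any of these objects does not exist, if $|\hat Z|>q$, if $\hat c$ or $\hat J$ lies outside $[1/q,q]$, or if the hypotheses of Lemma 4 fail for this $q$.

*Step 3 (certification).* Define $\hat K$ by (7) with $\hat c,\hat J$ in place of $c,J_*$, and put

$$B=\frac{\hat Km\varepsilon}{3},\qquad p=\frac{b\hat J\log m}{6},\qquad\lambda=\sqrt{\frac{2\ell}{B}},\qquad\kappa_0=\frac Bp,\qquad\kappa_1=\frac{\kappa_0}{q}.$$

For $j=0,1$, draw a Poisson$(\kappa_j\nu_j)$ number of streams uniformly with replacement from the $m-k$ remaining streams. Apply probe $j$ to each draw and compute

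$$\underline a_j=\frac1{\lambda\kappa_j}\Big[\sum\log(1+\lambda Y)-\log\frac4\gamma\Big].\tag{9}$$

This is well defined for large $m$, because $\lambda^2Y^2\le\lambda^2C_q\delta^{-2}=6C_q\hat K^{-1}(\log m)^{-3/2}\to0$ uniformly. Abandon the step if it needs more than $m^{0.9}$ samples. Otherwise let $v$ be the least number in $[0,1]$, if there is one, such that

$$(1-v)\underline a_0+v\,\underline a_1\ge1-\alpha+m^{-0.4}.\tag{10}$$

*Step 4 (estimation).* If $v$ was found and the mixture $(1-v)P_0+vP_1$ has a smaller average sample size under $\tilde\pi$ than the default scheme, select the mixture. Otherwise select the default. Apply the selected scheme independently to each of the $m-k$ remaining streams, and give the pilot streams arbitrary intervals.

*Remark 4.* Moving an inner mid-point by $r$ loses only $O(r^2)$ in coverage. Its jumps can therefore be spread over a width of about $m^{-1/6}$ at negligible cost, whereas an edge state allows only about $m^{-1/3}$. The factor $\log(1/r)$ in Lemma 4 then produces the weights $\omega_z$ in (6).

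## IV. Comparisons

Suppose first that the guarantee is required only when the proportions are drawn from one known $\pi$. By Hoeffding's inequality it suffices to run the scheme of [1] at level $\alpha-\sqrt{\ell/(2m)}$, which costs $O(\sqrt{m\ell})$ additional samples. The larger term in (8) is thus due to verification of the prior.

There are two simpler ways to seek validity for all proportions. One is to give each stream an interval with coverage at least $1-\alpha$ at every $\theta$, as in [3], [4]. The other is to pool the streams but keep each sample size bounded, as in [1]. Both lose at first order.

**Corollary 1.** *Assume (2) and let $(\pi,h,\alpha)$ be regular.*

*i) The infimum of $\mathsf E_\pi[T]$ over schemes with coverage at least $1-\alpha$ at every $\theta$ is strictly larger than $n_\pi(\alpha)$.*

*ii) If a sequence of valid procedures takes at most $t_0$ samples from each stream, with $t_0$ fixed, then $\liminf\mathsf E_\pi[N]/m>n_\pi(\alpha)$.*

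## V. Conclusions

For priors without atoms, the semi-Bayesian optimum of [1] is the first-order cost per stream of a guarantee that involves no prior. For regular triples and confidence levels satisfying (2), we found the second-order cost and a single procedure that attains it. The results are asymptotic for each fixed prior. The procedure was built to attain the constant, its remainder terms decay slowly, and we make no claim about its performance for moderate $m$. The second-order term for nonregular triples remains open.

## Appendix

### Proof of Lemma 1

Put $y=s/t$. The likelihood is proportional to $e^{-t\,\mathrm{KL}(y,\theta)}$, and $\mathrm{KL}(y,\theta)\ge2(\theta-y)^2$. On the interval $[(1-u)y,(1-u)y+u]$ we have $\mathrm{KL}(y,\theta)\le-\log(1-u)$, and the prior mass of this interval is bounded below uniformly in $y$. Hence, as in [18], for every $\eta>0$,

$$\pi_z(\theta)\le C_\eta\,\pi(\theta)\,e^{\eta t-2t(\theta-y)^2}.\tag{11}$$

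Thus $\max_s\mathscr C(t,s)\to0$. By (4), continuing is strictly worse than stopping once $\mathscr C<c$. This gives $t_{\rm up}$, and the same bound serves all larger $c$.

The function $c\mapsto\inf_{\alpha'}\{c\,n_\pi(\alpha')+\alpha'\}$ is the optimum Lagrangian cost. It is therefore locally the minimum of finitely many affine functions, one per rule. If $-1/c$ is a subgradient of $n_\pi$ at $\alpha$, then $\alpha$ attains the infimum, which gives (5). Moreover $n_\pi(\alpha)$ is a supergradient of the cost at $c$, so it is a convex combination of the average sample sizes of the $c$-optimum rules.

Consequently (3) is attained by a mixture of these rules, and $n_\pi$ is locally the value of one finite linear program. If it is differentiable at $\alpha$, it is linear nearby. Applying the same conclusion on either side of $\alpha$ gives the rules with larger and smaller coverage. ∎

### Proof of Lemma 2

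Condition R1 is clear, and Lemma 1 gives R2 for all but countably many $\alpha<\mathscr C(0,0)$. As $\alpha\to0$ we have $c\to0$, since rules with a common bound have miss probability bounded away from zero. For small $c$, stopping at time $0$ is not optimum. So for small $\alpha$ every $z\in Z$ has $t\ge1$, and $\pi_z$ is a Beta density with at least one parameter above $1$.

If the other parameter is at most $1$, then $\pi_z$ is strictly monotone, $F_z'$ is bounded away from zero, and $z$ is an edge state. If both exceed $1$, then $\pi_z$ is strictly log-concave and vanishes at $0$ and $1$. The best interval is then the unique one with equal densities at its ends, and $F_z''(x_z)=\pi_z'(x_z+h)-\pi_z'(x_z-h)<0$. This proves R3.

In both cases, as $h$ grows, a left end in $(0,1)$ strictly decreases and a right end in $(0,1)$ strictly increases. Each of the countably many pairs of states therefore violates R4 for at most one $h$. ∎

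### Proof of Lemma 3

Choose $r_0$ so that the intervals $[x-2r_0,x+2r_0]$ are disjoint and contained in $(0,1)$, with $\sigma(x)/\sigma(y)\le1+\eta/2$ on each. The integral belonging to $x$ equals

$$\int_{r_x}^{r'}\frac{\pi_z(x+u)-\pi_z(x-u)}u\,du.\tag{12}$$

With $y=s/t$, we have $|\pi_z'(\theta)|\le C(1+t|\theta-y|)\pi_z(\theta)$ for $|\theta-x|\le r_0$. If $|y-x|>2r_0$, then (11) shows that (12) is exponentially small in $t$.

At most one $x$ remains, and for it $y$ lies in a compact subset of $(0,1)$. Let $f$ be the posterior density of $\sqrt t(\theta-y)/\sigma(y)$, and let $\phi$ be the standard normal density. Laplace's method gives $\|f-\phi\|_1\to0$ uniformly in $y$. It also gives $\pi_z(\theta)\le C\sqrt t\,e^{-2t(\theta-y)^2}$ for $|\theta-x|\le r_0$, so $|f'|\le C$ on the corresponding range.

Now (12) equals $\sqrt t/\sigma(y)$ times $\int[f(v_0+v)-f(v_0-v)]\,dv/v$, for some $v_0$ and over some subinterval of $(0,\infty)$. Splitting at $v=a$, we see that replacing $f$ by $\phi$ changes this integral by at most $Ca+\|f-\phi\|_1/a$. This is $o(1)$ for a suitable $a$.

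With $\phi$ the integrand has constant sign, so the integral is at most $\psi(|v_0|)$ in absolute value, where

$$\psi(u)=\phi(u)\int_0^\infty\frac{2\sinh(uv)}v\,e^{-v^2/2}\,dv=e^{-u^2/2}\int_0^ue^{v^2/2}\,dv.$$

The second equality follows by differentiating the first integral in $u$. Since $\psi'=1-u\psi=e^{-u^2/2}U$, the maximum of $\psi$ is $\psi(b)=1/b$. ∎

### Proof of Lemma 4

Write $\sigma=\sigma(x)$. Constants $C$ depend at most on $q$. Constants $C'$ may also depend on the parameters $\eta,A$ introduced in Step 3, which are finally chosen as functions of $q$.

*Step 1: screening.* For real $t\ge1$, the *screen at scale $t$* has stages $j=\lfloor\log_4t\rfloor,\dots,1,0$, in this order. Stage $j$ takes $\lceil4^{-j}t\rceil$ fresh samples and is passed if their mean is within $3^{j+1}/\sqrt t$ of $x$. The screen ends at the first failure. It uses at most $3t$ samples, and at least $t$ if all stages are passed.

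Let $\rho_t(\theta)$ be the probability of passing, and put $u=\sqrt t(\theta-x)$. We claim that

$$\rho_t\ge\tfrac12\ \text{ if }|u|\le1,\qquad\rho_t\le Ce^{-u^2},\qquad\mathsf E[\text{length}\,|\,\theta]\le Ct(1+|u|)^{-5/4}.\tag{13}$$

For $|u|\le1$, Hoeffding's inequality bounds the total failure probability by $\sum_j2e^{-8(9/4)^j}<\frac12$. Stage $0$ alone gives $\rho_t\le e^{-2(|u|-3)_+^2}\le Ce^{-u^2}$.

For the length, let $|u|\ge1$. The first stage uses at most $4\le4t/u^2$ samples. The stages with $3^{j+2}\ge|u|/2$ use at most $Ct|u|^{-\log4/\log3}$ samples in total, and $\log4/\log3>5/4$. Any other stage $j$ is reached with probability at most $\exp(-4^{-j}u^2/8)$, so these stages contribute at most $Ct/u^2$. This proves (13).

Next let $Y$ be a statistic of $n\le C''t$ samples that is bounded by $1$ and vanishes unless the screen is passed. Then, with a constant depending on $q$ and $C''$,

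$$\big|\partial_\theta^i\,\mathsf E[Y|\theta]\big|\le\text{const}\cdot t^{i/2}(1+|u|)^{-4},\qquad0\le i\le3.\tag{14}$$

On $[\frac1{2q},1-\frac1{2q}]$ this follows from Cauchy–Schwarz and (13). Indeed, the $i$th derivative of the likelihood, divided by the likelihood, has second moment $i!^2\binom ni\sigma(\theta)^{-2i}$. On the two remaining intervals, $\mathsf E[Y|\theta]$ is a polynomial of degree at most $n$ bounded by $Ce^{-t/(4q^2)}$. By Markov's inequality for polynomials, each derivative costs a factor of at most $4qn^2$, and (14) follows there too.

*Step 2: one scale.* Let $\delta\le d\le1$. Let $f\in C^2[0,1]$ vanish for $|\theta-x|>d$ and satisfy $|f^{(i)}|\le d^{-i}$ for $i\le2$. We construct a probe with $\nu\le Cd$, $\tau\le C\delta^{-2}$ and

$$0\le f-\mu\le C(\delta/d)^{3/2}e^{-(\theta-x)^2/d^2},\qquad L\le Cd^{-1}(1+|\theta-x|/d)^{-5/4}.\tag{15}$$

Take $t=d^{-2}$ and $f_0=f/\rho_t$, set to zero where $f$ vanishes. By (13) and (14), $\|f_0\|_\infty\le C$ and $\|f_0''\|_\infty\le Ct$. Put $k_j=\lceil16^jt\rceil$ and $f_{j+1}=f_j-\mathcal B_{k_j}f_j$, where $\mathcal B_kg(\theta)=\mathsf E[g(S_k/k)|\theta]$ is the Bernstein operator. The standard bounds $\|g-\mathcal B_kg\|_\infty\le\|g''\|_\infty/(8k)$ and $\|(\mathcal B_kg)''\|_\infty\le\|g''\|_\infty$ give

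$$\|f_j''\|_\infty\le C2^jt,\qquad\|f_j\|_\infty\le C_*8^{-j},$$

with $C_*$ depending only on $q$.

Probe $j$ has weight $\nu_j=C_*8^{-j}k_j^{-1/2}$. It runs the screen and returns $0$ on failure. On success it takes $k_j$ fresh samples and returns $Y=f_j(S_{k_j}/k_j)/\nu_j$, so that $Y^2\le k_j\le\tau$. Its response is $\rho_t(f_j-f_{j+1})$. By (13), its load is at most $C2^{-j}\sqrt t\,(1+|u|)^{-5/4}$.

Add these probes over $j<j_1$, where $j_1$ is the first index with $16^{j_1}t>\delta^{-2}$. The total response is $f-\rho_tf_{j_1}$. Add one more probe, of weight $C_*8^{-j_1}t^{-1/2}$, which returns $-\sqrt t$ if the screen is passed and $0$ otherwise. Since $8^{-j_1}\le(\delta/d)^{3/2}$, we obtain (15).

*Step 3: the square-root boundary.* Fix $\eta\in(0,1)$ and $A\ge1$, and let $t\ge t_1=\max\{1,(\eta b\sigma)^{-2}\}$. Run the screen, and return $Y_t=0$ on failure. On success, sample afresh until

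$$\zeta_t=\min\{n:|S_n-nx|\ge b\sigma\sqrt{n+t}\}\wedge\lceil At\rceil,\qquad\text{and return}\quad Y_t=\frac{S_{\zeta_t}-\zeta_tx}{(1+\eta)b\sigma}.$$

The overshoot is at most $1$, so on success $Y_t^2\le\zeta_t+t\le\tau$. Put $G_t(u)=\rho_t(\theta)\mathsf E[\zeta_t|\theta]/t$, with value $0$ if $\theta\notin[0,1]$. Then $G_t(u)\le C'e^{-u^2}$, and Wald's identity gives

$$\mathsf E[Y_t|\theta]=\frac{\sqrt t\,u\,G_t(u)}{(1+\eta)b\sigma}.\tag{16}$$

Let $\mathsf B$ be a standard Brownian motion, and put $\zeta^u=\inf\{s:|\mathsf B_s+us/\sigma|\ge b\sqrt{1+s}\}$. The central limit theorem and Donsker's theorem give, as $t\to\infty$,

$$G_t(u)\to G(u)=\mathsf E[\zeta^u\wedge A]\prod_{j\ge0}\mathsf P\big(|u+2^j\sigma\mathsf B_1|\le3^{j+1}\big).$$

Here the tail of the product is controlled by Hoeffding's inequality, and the exit time is an almost surely continuous functional of the path. The convergence also holds along convergent sequences of $x$, so the limits below are uniform in $x$. The function $G$ is even. Put $I=\int_{\mathbb R}G$.

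We show that $I\to\infty$ as $A\to\infty$, which is where the value of $b$ matters. Since $U''-uU'+U=0$, the process $\sqrt{1+s}\,U(\mathsf B_s/\sqrt{1+s})$ is a local martingale. It starts at $1$, vanishes at $\zeta^0$, and lies in $[0,\sqrt{1+s}]$ before then. Hence $\mathsf P(\zeta^0>s)\ge(1+s)^{-1/2}$. Girsanov's formula and symmetry give $\mathsf P(\zeta^u>s)\ge e^{-u^2s/(2\sigma^2)}\mathsf P(\zeta^0>s)$. Therefore

$$I\ge\frac12\int_0^A(1+s)^{-1/2}\int_{-1}^1e^{-u^2s/(2\sigma^2)}\,du\,ds\ge C^{-1}\log(1+A).\tag{17}$$

Now superpose these probes over $t\in[t_1,r^{-2}]$ with weight $\frac{(1+\eta)b\sigma}{2I}\,t^{-3/2}dt$, using the zero probe if the range is empty. By (16) the response is

$$\mu_\circ(\theta)=\frac1{2I}\int_{t_1}^{r^{-2}}u\,G_t(u)\,\frac{dt}t,\qquad u=\sqrt t(\theta-x).$$

Substitute $dt/t=2\,du/u$. This shows that $|\mu_\circ|\le C'$ and, by dominated convergence, that

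$$\mu_\circ(\theta)-\tfrac12\operatorname{sign}(\theta-x)\to0\qquad\text{as }|\theta-x|\to0\text{ and }|\theta-x|/r\to\infty.\tag{18}$$

Since $|Y_t|\le C'\sqrt t$, integrating (14) gives $|\mu_\circ^{(i)}|\le C'(|\theta-x|+r)^{-i}$ for $i=1,2,3$. By (13) the load satisfies

$$L_\circ(\theta)\le\frac{(1+\eta)b\sigma}{2I}\int_{t_1}^{r^{-2}}\big[G_t(u)+C(1+|u|)^{-5/4}\big]\frac{dt}{\sqrt t}.$$

Thus $L_\circ\le C'$ for $|\theta-x|>1/q$. Using $d\theta=du/\sqrt t$ and $\int G_t\to I$, we also get

$$\int_0^1L_\circ\,d\theta\le(1+\eta)\,b\sigma\,(1+\eta+C/I)\log(1/r)+C'.\tag{19}$$

*Step 4: the remainder.* Write

$$\Gamma=\big[w_0+\tfrac12w(x)\big]+w(x)\mu_\circ+R,\qquad R(\theta)=w(\theta)H\Big(\frac{\theta-x}r\Big)-w(x)\big(\mu_\circ(\theta)+\tfrac12\big).$$

The bracket is handled by Step 2 with $d=1$, and the second term by Step 3. The remainder satisfies $|R^{(i)}|\le C'(|\theta-x|+r)^{-i}$ for $i\le3$, and it tends to zero in the regime of (18).

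Use a smooth dyadic partition of unity to write $R=\sum_dR_d$ over $d=2^{-j}\in[r,1]$. Here $R_d$ is supported in $|\theta-x|\le d$ and, except for the smallest $d$, in $|\theta-x|\ge d/4$. Then $d^i\|R_d^{(i)}\|_\infty\le C'$ for $i\le3$, and $\|R_d\|_\infty\to0$ as $d\to0$ and $d/r\to\infty$. Interpolating between the orders $0$ and $3$, we find that $\max_{i\le2}d^i\|R_d^{(i)}\|_\infty\le\eta$ for all but $C'$ values of $d$.

Apply Step 2 to each piece, scaled by this maximum. By (15), the loads have total integral at most $C\eta\log(1/r)+C'$, and their sum is at most $C'\sum_dd^{1/4}\le C'$ where $|\theta-x|>1/q$. The total deficit $\Gamma-\mu$ is nonnegative. Both its integral and its supremum over $|\theta-x|>1/q$ are at most $C'\delta\sum_{d\ge\delta}(\delta/d)^{1/2}\le C'\delta$. The total weight is at most $C'$, and $\tau\le C'\delta^{-2}$.

Finally, choose $\eta$ small and then $A$ large, using (17) and (19). The lemma follows because $\int g\,d\pi\le\bar\pi\int_0^1g\,d\theta+\sup_{|\theta-x|>1/q}g$ for every $g\ge0$. ∎

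### Proof of Theorem 1

For i), place a given stream at a uniformly chosen position, simulate the other $m-1$ streams from $\pi$, and run the procedure. This is a scheme with average sample size $\mathsf E_\pi[N]/m$ and miss probability at most $\alpha+\gamma$.

For ii), we first note a stability property. A rule bounded by $\log m$ has $O(\log^2m)$ stopping states. Each $w_z$ is a multiple of $\theta^s(1-\theta)^{t-s}$ bounded by $1$, with total variation at most $2$ and Lipschitz constant at most $\log m$. Hence the following holds uniformly over short schemes.

> **(S)** Changing the prior by $d$ in Kolmogorov distance changes the coverage and the average sample size by $O(d\log^4m)$. Moving each point of the prior by at most $d$, while increasing the half-width by $d$, changes the average sample size by $O(d\log^4m)$ and lowers the coverage by at most $O(d\log^4m)$.

*Validity.* Fix $\theta_1,\dots,\theta_m$, and let $\pi_{\rm r}$ be the empirical distribution of the $m-k$ proportions outside the pilot. We use Hoeffding's inequality, which also holds for sampling without replacement [19], and a union bound. For large $m$, with probability at least $1-\gamma/4$, every pilot mean is within $m^{-0.08}$ of its proportion, and the empirical distribution of the pilot proportions is within $m^{-0.08}$ of $\pi_{\rm r}$. By (S), the default scheme then has coverage at least $1-\alpha+m^{-0.4}$ under $\pi_{\rm r}$.

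Imagine that Step 3 is always run to completion. Given the pilot, the Poisson sampling yields

$$\mathsf E\Big[\prod(1+\lambda Y)\Big]=\exp\Big(\lambda\kappa_j\int\mu_j\,d\pi_{\rm r}\Big).$$

By Markov's inequality, $\underline a_j\le\int\mu_j\,d\pi_{\rm r}\le\int\Gamma_j\,d\pi_{\rm r}$ with probability at least $1-\gamma/4$, for each $j$. By (10), with probability at least $1-3\gamma/4$, whichever scheme is selected has coverage at least $1-\alpha+m^{-0.4}$ under $\pi_{\rm r}$.

The outcomes of Step 4 are conditionally independent, and $k+\sqrt{m\log(4/\gamma)}=o(m^{0.6})$. A last application of Hoeffding's inequality, with error $\gamma/4$, gives (1). The required size of $m$ does not depend on the proportions.

*Cost.* Steps 1 and 3 use $o(m)$ samples. By (S), the expected cost of Step 4 per stream is at most the expected $\tilde\pi$-average sample size of the default scheme, plus $o(1)$. That average is bounded by a constant.

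Fix $\alpha'<\alpha$ and $\eta>0$. Truncating a nearly optimum scheme for $\alpha'$ gives a bounded scheme with coverage above $1-\alpha$ and average sample size at most $n_\pi(\alpha')+\eta$. By sufficiency of $(t,S_t)$ we may take it to be a finite mixture of rules. Now $\tilde\pi\to\pi$ weakly in probability, and $\pi$ has no atoms. So this scheme is feasible in Step 1 with probability tending to one, and its average sample size under $\tilde\pi$ converges to that under $\pi$. Hence $\limsup\mathsf E_\pi[N]/m\le n_\pi(\alpha')+\eta$. Continuity of $n_\pi$ and part i) complete the proof. ∎

### Proof of Theorem 2: the lower bound

We may restrict attention to a subsequence of valid procedures with $\mathsf E_\pi[N]\le m\,n_\pi(\alpha)+Km\varepsilon$. Fix a small $\eta>0$. Probabilities refer to $\pi$ unless indicated otherwise.

*Step 1: accounting for the excess.* Given the history, the $\theta_i$ are independent, with densities determined by their current states. Let $z_i$ be the final state of stream $i$, let $I_i$ be its interval, and put

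$$a_i=\int_{I_i}\pi_{z_i},\qquad D=\sum_ia_i-m(1-\alpha).$$

We assign a nonnegative *waste* to each decision. Sampling at $z$ wastes $1+\tilde V(z)-V(z)$. Ending at $z$ wastes $\mathscr C(z)/c-V(z)$. The choice of mid-point wastes $(1-\mathscr C(z_i)-a_i)/c$. Let $W$ be the total waste.

The sum of $V$ over the current states, plus the number of samples, minus the accumulated sampling waste, is a martingale with bounded increments. Since $V(0,0)=n_\pi(\alpha)+\alpha/c$, optional stopping gives

$$\mathsf E[N]-m\,n_\pi(\alpha)=\mathsf E[W]+\mathsf E[D]/c.\tag{20}$$

Given the history, the number of correct intervals has mean $\sum a_i$ and variance at most $m/4$. By Chebyshev's inequality and (1),

$$\mathsf P(D<-\sqrt m)\le2\gamma.\tag{21}$$

This holds under every prior, with $D$ computed from that prior. In particular $\mathsf E[D^-]\le\sqrt m+2\gamma m=o(m\varepsilon)$. By (20), both $\mathsf E[W]$ and $\mathsf E|D|$ are $O(m\varepsilon)$.

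*Step 2: most streams behave optimally.* Call stream $i$ *typical* if none of its sampling or ending decisions is wasteful, so that $z_i\in Z$, and if $|\hat\theta_i-x_{z_i}|<m^{-\omega_{z_i}/6+\eta}$.

A first wasteful sampling or ending decision occurs by time $t_{\rm up}$, so it wastes at least a positive constant. By R3, a misplaced mid-point wastes at least a constant times $m^{-1/3+\eta}$. Since $\mathsf E[W]=O(m\varepsilon)$, only $o_P(m)$ streams are not typical. We claim that

$$\frac1m\sum_{i\text{ typical}}J(z_i)\ge J_*-o_P(1).\tag{22}$$

For states with $t\le t_{\rm up}$, let $e(z)$ and $f(z)$ be the fractions of streams that end at $z$ and that are sampled at $z$. Let $P(z',z)$ be the predictive transition probability. We have $e(0,0)+f(0,0)=1$, and the following relations hold up to $o_P(1)$:

$$e(z)+f(z)=\sum_{z'}f(z')P(z',z)\quad(z\neq(0,0)),\qquad\sum_ze(z)\mathscr C(z)=\alpha,$$

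and $e,f$ vanish on wasteful decisions. For the first relation, $m$ times the error is a martingale with at most $m$ nonzero increments, each bounded by $1$. The others follow from typicality and $D=o_P(m)$.

An exact nonnegative solution of these relations describes a mixture of rules in $\mathcal R$ with coverage $1-\alpha$. To obtain it, decide in advance and independently at each state to stop with probability $e/(e+f)$, taking any decision without waste where $e+f=0$. Every exact solution thus has $\sum eJ\ge J_*$, and (22) follows by compactness.

*Step 3: an alternative prior.* Let $X$ be the set of ends $x_z\pm h$, $z\in Z$, that lie in $(0,1)$. By R4, all intervals with a given end $x$ coincide. So $x$ has a well-defined weight $\omega_x$, and a sign $s_x$ equal to $+1$ for a right end and $-1$ for a left end. Put

$$g_0(\theta)=\sum_{x\in X}\frac{s_x\,\sigma(x)}{\theta-x}\,\mathbb 1\big\{m^{-\omega_x/6+\eta}\le|\theta-x|\le m^{-\eta}\big\}.$$

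Take $t_0\ge t_{\rm up}$ as in Lemma 3. The waste of a sample taken at time $t$ is at least $1-\max_s\mathscr C(t,s)/c$, which tends to $1$. We may therefore enlarge $t_0$ so that any stream with $T_i>t_0$ wastes at least $(1-\eta)T_i$.

Let $Q$ be the $L^2(\pi)$ projection of $g_0$ on the polynomials of degree at most $t_0$. Each term of $g_0$ is odd about its center, so $\int\theta^jg_0\,d\pi=O(m^{-\eta})$ for $j\le t_0$, and hence $\|Q\|_\infty=O(m^{-\eta})$. For fixed $u>0$ define

$$g=\frac{u\varepsilon}{\log m}(g_0-Q),\qquad\pi'=(1+g)\pi,\qquad M(z)=\int g\,\pi_z.$$

We have $\|g\|_\infty\le m^{-\eta+o(1)}$ and $\int g\,d\pi=0$, so $\pi'$ is a prior for large $m$. By the choice of $Q$ and by Lemma 3,

$$M(z)=0\quad(t\le t_0),\qquad|M(z)|\le(1+2\eta)\frac{u\varepsilon}{\log m}\frac{\sqrt t}{b}\quad(t>t_0).$$

Write $\bar W=W/(m\varepsilon)$ and $\bar D=D/(m\varepsilon)$. Since $m\varepsilon^3=\ell\log^2m$,

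$$\sum_iM(z_i)^2\le\frac{(1+2\eta)^2}{1-\eta}\,\frac{u^2\bar W}{b^2}\,\ell.$$

The likelihood ratio of the whole history under $\pi'$ against $\pi$ is $\Lambda=\prod_i(1+M(z_i))$. As sampling proceeds, the $M(z_i)$ are bounded martingales starting at zero, and only one of them moves at a time. Hence $\mathsf E[(\sum M(z_i))^2]=\mathsf E[\sum M(z_i)^2]=O(\ell)$. Using $|M|\le\|g\|_\infty\to0$, we obtain, with an absolute constant $C$,

$$\log\Lambda\ge-(1+C\eta)\frac{u^2\bar W}{2b^2}\,\ell-o_P(\ell).\tag{23}$$

*Step 4: coverage under the alternative.* Under $\pi'$ the posterior coverage of $I_i$ is

$$a_i'=\frac{a_i+\int_{I_i}g\,\pi_{z_i}}{1+M(z_i)}.$$

There are $O(W)$ streams with $T_i>t_0$, and for them $a_i'-a_i=O(\|g\|_\infty)$. For all other streams $a_i'-a_i=\int_{I_i}g\,\pi_{z_i}=O(\varepsilon)$.

For large $m$, the interval of a typical stream contains the inward half of the band at each of its own ends and misses the outward half. It contains each other band entirely or not at all. A whole band contributes $O(m^{-\eta})$ to $\int g_0\pi_z$. The inward half at $x$ contributes $-\sigma(x)\pi_z(x)(\omega_x/6-2\eta)\log m+O(m^{-\eta})$. By (22), the quantity $D'=\sum a_i'-m(1-\alpha)$ therefore satisfies

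$$\frac{D'}{m\varepsilon}\le\bar D-(1-12\eta)\frac{uJ_*}{6}+o_P(1).\tag{24}$$

*Step 5: change of measure.* By (21) applied under $\pi'$,

$$\mathsf P\big(D'<-\sqrt m,\ \Lambda\ge\gamma^{1-\eta}\big)\le2\gamma^\eta\to0.$$

Combining this with (23) and (24), we find that with probability tending to one,

$$u^2\bar W\le2b^2(1-C\eta)\quad\Longrightarrow\quad\bar D\ge(1-13\eta)\,uJ_*/6.$$

This holds simultaneously for the finitely many integer powers $u$ of $1+\eta$ in $[\eta,1/\eta]$. If $\eta\le\bar W\le K$, the largest admissible power is at least $(1-C\eta)b\sqrt{2/\bar W}$, and so

$$\bar W+\frac{\bar D^+}{c}\ge(1-C\eta)\min_{y>0}\Big\{y+\frac{\sqrt2\,bJ_*}{6c\sqrt y}\Big\}=(1-C\eta)K.$$

If $\bar W<\eta$, the power chosen for $\bar W=\eta$ gives $\bar D/c\ge K$ when $\eta$ is small. If $\bar W>K$, the bound is trivial. Take expectations, use (20) and $\mathsf E[\bar D^-]\to0$, and let $\eta\to0$. ∎

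### Proof of Theorem 2: the upper bound

*Step 1: accuracy of the pilot.* Let $X$ be as above. We claim that for some $\beta>0$ the following hold with probability at least $1-1/m$:

a) $\tilde\pi$ and $\hat\pi$ are within $m^{-\beta}$ of $\pi$ in Kolmogorov distance;

b) $|\hat\pi-\pi|\le Cm^{-0.18}$ on a fixed compact neighborhood of $X$ in $(0,1)$.

For a), the pilot proportions are i.i.d. from $\pi$. Except with probability $o(1/m)$, their empirical distribution is within $m^{-0.08}$ of $\pi$ and each sample mean is within $m^{-0.08}$ of its proportion. Each Beta component puts all but $O(m^{-0.02})$ of its mass within $m^{-0.08}$ of its sample mean. Hölder continuity of the distribution function now gives a).

For b), $\mathsf E[\hat\pi(\theta)]=\mathsf E[\pi(\theta')]$, where $S\sim\mathrm{Bin}(n_0,\theta)$ and $\theta'|S\sim\mathrm{Beta}(S+1,n_0-S+1)$. The first two moments of $\theta'-\theta$ are $O(1/n_0)$, and the density of $\theta'$ is exponentially small outside any fixed neighborhood of $\theta$. By R1 the bias is $O(1/n_0)$.

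On the compact set, each of the $k$ terms averaged in $\hat\pi(\theta)$ lies in $[0,C\sqrt{n_0}]$ and has bounded mean. By Bernstein's inequality, a deviation of $m^{-0.18}$ has probability at most $2\exp(-m^{0.02}/C)$. Since $\hat\pi$ is $Cn_0^2$-Lipschitz, a union bound over a grid of polynomial size gives b).

We condition on such a pilot. All estimates below are uniform over these pilots, and the remaining proportions are still i.i.d. from $\pi$.

*Step 2: the candidates.* By (S), the estimated coverage and average sample size of every short scheme have error at most $d_m=O(m^{-\beta}\log^4m)$. Near $\alpha$, the estimated value of (3) is thus a convex function within $O(d_m)$ of the linear function $n_\pi$. Hence $\hat c=c+O(d_m)$.

A rule outside $\mathcal R$ makes a wasteful decision by time $t_{\rm up}$ on some path, so its cost exceeds the minimum by at least a fixed positive amount. Therefore $\hat{\mathcal R}=\mathcal R$ and $\hat Z=Z$ for large $m$.

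By R3, $\hat x_z-x_z=O(\sqrt{d_m})$, so the types are identified correctly and edge mid-points are exact. At an inner state, the first-order condition under $\hat\pi$ and b) give $F_z'(\hat x_z)=O(m^{-0.18})$. Hence $\hat x_z-x_z=O(m^{-0.18})$.

Let $a_j$ be the coverage under $\pi$ that $P_j$ would have with the exact mid-points $x_z$. By Lemma 1, $P_0$ exists,

$$a_0=1-\alpha-1/\log m+O(d_m),$$

and $a_1-(1-\alpha)$ is bounded below by a positive constant. Since $1-\alpha$ is interior to the range of coverages of mixtures of $\mathcal R$, the linear program (6) is stable under small changes of its data. Thus $\hat J$ and the true mean of $J$ under $P_0$ both tend to $J_*$. In particular $\hat K\to K$, and Step 3 of the procedure is reached.

The error and the randomization of the mid-points lose $O(m^{-0.36}+\delta)$ in coverage, and the ramps at edge states lose $O(\delta)$. With Lemma 4 this gives

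$$a_j-\int\mu_j\,d\pi=O(m^{-0.36}+C_q\delta)=o(\varepsilon).\tag{25}$$

A ramp belonging to $z$ has $\log(1/r)=(\omega_z/6+o(1))\log m$. Lemma 4 and Remark 1 therefore give

$$\int L_0\,d\pi\le(1+o(1))\,p,\qquad\int L_1\,d\pi=O(\log m).\tag{26}$$

*Step 3: the certificates.* Imagine again that certification is run to completion. By (26) its expected length is at most $(1+o(1))B$.

Let $Y'$ be any statistic of one application of probe $j$. Conditioning on the proportions, we find that its sum over all draws has variance at most

$$\kappa_j\nu_j\,\mathsf E[Y'^2]\Big(1+\frac{\kappa_j\nu_j}{m-k}\Big)\le2\kappa_j\nu_j\,\mathsf E[Y'^2].\tag{27}$$

Put $\Delta_j=a_j-\underline a_j$. From (9), (25), $Y^2\le\tau$ and $\lambda Y\to0$ we get

$$|\Delta_j|\le o(\varepsilon)+\Big|\frac1{\kappa_j}\sum Y-\int\mu_j\,d\pi\Big|+\big(\tfrac12+o(1)\big)\frac\lambda{\kappa_j}\sum\tau+\frac{\log(4/\gamma)}{\lambda\kappa_j}.\tag{28}$$

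Take $j=0$ and use $\lambda^2\kappa_0p=2\ell$. By (26) and (27), the second term has mean at most $(1+o(1))\lambda p/\sqrt\ell$. Each of the last two terms has mean at most $(\frac12+o(1))\lambda p$. The definitions give $\lambda p=\frac23\hat c\hat K\varepsilon$. Treating $j=1$ in the same way, we conclude that

$$\mathsf E|\Delta_0|\le\big(\tfrac23cK+o(1)\big)\varepsilon,\qquad\mathsf E|\Delta_1|=O(q\varepsilon).\tag{29}$$

Let $\mathcal G$ be the event that certification uses at most $m^{0.9}$ samples and that the second term of (28) is at most $m^{-0.1}$ for both $j$. By (27), the relevant variances are at most $m^{4/3+o(1)}$ and $m^{-2/3+o(1)}$. Chebyshev's inequality gives $\mathsf P(\mathcal G^c)\le m^{-7/15+o(1)}$.

On $\mathcal G$ we have $|\Delta_j|\le m^{-0.1+o(1)}$, because $\lambda/\kappa_j=m^{-1+o(1)}$. Hence $v$ exists, $0<v=O(1/\log m)$, and (10) holds with equality. By (5), the mixture has $\pi$-average sample size

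$$n_\pi(\alpha)+\frac1c\big[m^{-0.4}+(1-v)\Delta_0+v\Delta_1\big].\tag{30}$$

The default scheme has $\pi$-coverage at least $1-\alpha+1/(2\log m)$, so its average sample size is at least $n_\pi(\alpha)+1/(2c\log m)$. By (S), the mixture is selected on $\mathcal G$.

*Step 4: the total.* The pilot uses $O(m^{0.65})$ samples. Bad pilots and $\mathcal G^c$ contribute at most $m^{8/15+o(1)}$ to the expectation, since the selected scheme is always short.

The weight $v$ depends on the proportions. However, for each $j$, the sum over streams of the conditional mean sample sizes of $P_j$ deviates from its mean by $O(\sqrt m)$ in $L^1$. So we may use (30) for the last step, with total error $O(\sqrt m)$. By (29) and $q/\log m\to0$,

$$\mathsf E_\pi[N]\le m\,n_\pi(\alpha)+\tfrac13Km\varepsilon+\tfrac23Km\varepsilon+o(m\varepsilon).$$

Together with the validity shown in Theorem 1 and the lower bound, this proves (8). ∎

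### Proof of Corollary 1

For i), suppose that the infimum equals $n_\pi(\alpha)$, and take a scheme within $1/m$ of it. Mix it, with weight $O(\sqrt{\ell/m})$, with a fixed-sample scheme whose miss probability is at most $\alpha/2$ at every $\theta$. This lowers the miss probability to at most $\alpha-\sqrt{\ell/(2m)}$ at every $\theta$. Applied independently to all streams, the mixture is valid by Hoeffding's inequality. Its excess is $O(\sqrt{m\ell})=o(m\varepsilon)$, which contradicts Theorem 2.

For ii), suppose that the excess is at most $o(m)$ along a subsequence. By (20) and (21), $W$ and $D$ are $o_P(m)$. Thus all but $o_P(m)$ streams end in $Z$, with mid-points within any fixed distance of $x_z$.

Construct $g$ as in Step 3 of the lower bound, with $t_0$ at least as large as the given one, and freeze it at one large value of $m$. Then $\|g\|_\infty<1$ and $\int_{x_z-h}^{x_z+h}g\,\pi_z<0$ for every $z\in Z$. The history has the same law under $\pi$ and $\pi'$, because $\Lambda=1$. But $D'/m$ stays below a negative constant with probability tending to one, which contradicts (21) under $\pi'$. ∎

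### Proof of Remark 3

Let $m_0$ be the number of streams that are never sampled. Move the atoms to $\frac12\pm(h+u)$ with $u>0$ small. Each unsampled stream then has posterior coverage at most $\frac12$, so (21) gives $\mathsf P(m_0>2\alpha m+2\sqrt m)\le2\gamma$.

For each $n$, the probability of the intersection of this event with $\{N\le n\}$ is continuous in $u$. Let $u\to0$ and then $n\to\infty$ to obtain the same bound under $\pi$. The claim follows from $N\ge m-m_0$. ∎

## References

[1] T. Yaacoub, G. V. Moustakides, and Y. Mei, "Optimal stopping for interval estimation in Bernoulli trials," *IEEE Trans. Inf. Theory*, vol. 65, 2019; arXiv:1711.06912.

[2] Y. S. Chow and H. Robbins, "On the asymptotic theory of fixed-width sequential confidence intervals for the mean," *Ann. Math. Statist.*, vol. 36, 1965.

[3] T. Z. Asparouhov, "Sequential fixed width confidence intervals," Ph.D. dissertation, California Institute of Technology, 2000.

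[4] J. Frey, "Fixed-width sequential confidence intervals for a proportion," *Amer. Statist.*, vol. 64, 2010.

[5] H. Robbins, "Asymptotically subminimax solutions of compound statistical decision problems," in *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 1951.

[6] C. N. Morris, "Parametric empirical Bayes inference: theory and applications," *J. Amer. Statist. Assoc.*, vol. 78, 1983.

[7] T. B. Armstrong, M. Kolesár, and M. Plagborg-Møller, "Robust empirical Bayes confidence intervals," *Econometrica*, vol. 90, 2022.

[8] Z. Xie, "Nonparametric empirical Bayes confidence intervals," arXiv:2605.08551.

[9] R. J. Karunamuni, "On empirical Bayes testing with sequential components," *Ann. Statist.*, vol. 16, 1988.

[10] K. Adusumilli, J. Gu, and J. Tao, "Empirical Bayes for compound adaptive experiments," arXiv:2609.17158.

[11] J. C. H. Lee and P. Valiant, "Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins," in *Proc. ACM-SIAM SODA*, 2021; arXiv:1904.09228.

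[12] M. B. Giles and A.-L. Haji-Ali, "Multilevel nested simulation for efficient risk estimation," *SIAM/ASA J. Uncertain. Quantif.*, vol. 7, 2019.

[13] S. P. Nguyen, "Where curvature matters in adaptive estimation of nested expectations," arXiv:2612.50848.

[14] L. A. Shepp, "A first passage problem for the Wiener process," *Ann. Math. Statist.*, vol. 38, 1967.

[15] B. Davis, "On the $L^p$ norms of stochastic integrals and other martingales," *Duke Math. J.*, vol. 43, 1976.

[16] Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Ann. Appl. Probab.*, vol. 15, 2005.

[17] I. Waudby-Smith and A. Ramdas, "Estimating means of bounded random variables by betting," *J. Roy. Statist. Soc. B*, vol. 86, 2024.

[18] P. Diaconis and D. Freedman, "On the uniform consistency of Bayes estimates for multinomial probabilities," *Ann. Statist.*, vol. 18, 1990.

[19] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
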